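\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pop}{\mathcal{P}_\ell}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\bar y}
\newcommand{\bx}{\bar x}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\title[Diversity of memory can restore chaos]{Universal dynamics in congestion games:\\ diversity of memory can restore chaos}
\author{Claude}
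\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Experience-Weighted Attraction learning in a linear nonatomic congestion game with two resources, played by agents who differ only in how fast they forget. If they all forget at the same, sufficiently high rate, a large intensity of choice is known to lead to an orbit of period 2. We prove that if the rates differ, one fixed game can approximate arbitrary smooth dynamics.

Suppose that the equilibrium split $b$ is not $1/2$, and that agents are allowed to retain more than the fraction $\lambda_b=\min\{b,1-b\}/\max\{b,1-b\}$ of their experience per step. Then every smooth orientation-preserving embedding of a ball, of any dimension, into its interior occurs as a return map on an attracting disc, up to an arbitrarily small $C^k$ error. This holds for a weakly dense set of populations at all large intensities of choice, and for a Baire generic population at arbitrarily large intensities.

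For learning from a common initial strategy at large intensity, the threshold $\lambda_b$ is sharp. A population lying below it converges to period 2 from most initial strategies. An arbitrarily small minority placed near it can send most initial strategies to a robust, uniformly hyperbolic strange attractor with any prescribed number of unstable directions. The attractors we construct are small-amplitude fluctuations around a cycle.
\end{abstract}

\maketitle

\section{Introduction}

Nonatomic congestion games have a convex potential and an essentially unique equilibrium flow, and cautious learning rules find it. Learning with large steps behaves differently. Already with two resources and linear costs, Multiplicative Weights Update becomes Li-Yorke chaotic at high demand unless the game is symmetric \cite{CFMP}.

Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras \cite{source} discovered that forgetting can undo this. Their agents follow a version of Experience-Weighted Attraction (EWA) with intensity of choice $a$ and discount factor $\sigma$. Let $b$ be the equilibrium share of the first resource. They prove that if
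\begin{equation}\label{range}
\frac{1-\sigma}{2-\sigma}<b<\frac1{2-\sigma},
\end{equation}
then for large $a$ all but countably many trajectories converge to an orbit of period 2.

In that theorem everybody forgets at the same rate, and its authors close by asking about heterogeneous populations. The question matters because the distribution of memory in a real population is known at best approximately. Does the period-2 prediction survive a small error in this distribution? If not, does the structure of the game restrict the dynamics at all? One might expect that it does. The agents interact through a single number, they face the same costs, and each of them moves away from the more expensive resource.

{\bf Our results.} We keep the game and the learning rule of \cite{source} and let only the discount factor vary across agents. Call $\lambda=1-\sigma$ the \emph{retention} of an agent. Condition \eqref{range} is equivalent to $\lambda<\lambda_b$, where
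\[
\lambda_b=\frac{\min\{b,1-b\}}{\max\{b,1-b\}}.
\]
Assume that $b\ne1/2$ and that retentions above $\lambda_b$ are allowed. Take any smooth orientation-preserving embedding $g$ of a ball into its interior, in any dimension. Arbitrarily close to any population, in the weak topology, there is one whose dynamics reproduces $g$ on an attracting disc, to any prescribed $C^k$ accuracy, for all large $a$ (Theorem~\ref{dense}). A Baire generic population reproduces \emph{every} such $g$ in this approximate sense as $a$ increases (Corollary~\ref{generic}).

These attractors need not have small basins. Suppose that all agents start from the same mixed strategy and that $a$ is large. If all retentions stay below $\lambda_b$, most initial strategies lead to period 2, however heterogeneous the population is. An arbitrarily small minority with retentions near $\lambda_b$ can divert most initial strategies to the disc carrying $g$ (Theorem~\ref{threshold}). In particular, throughout the range \eqref{range} with $b\neq1/2$, such a minority can replace the stable cycle by a uniformly hyperbolic strange attractor (Corollary~\ref{strange}). A small minority can move the flow only slightly, so the resulting fluctuations are small.

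The mechanism is as follows. Along a cycle, agents with short and long memories may disagree about which resource has been cheaper. Some intermediate type is then indifferent, and a tiny group of agents near that type responds strongly to tiny deviations from the cycle. We use such groups to build a clock, which makes a different type indifferent at each of many moments. This lets us prescribe a long sequence of responses. Every response must be a decreasing function, because congestion is a negative feedback. The key step, Lemma~\ref{block}, shows that this constraint can be circumvented, using the alternating coefficients of a polynomial with positive roots.

\section{Related literature}

{\bf Chaos in congestion games.} EWA is due to Camerer and Ho \cite{CH}, and the two-parameter version used here appears in \cite{GF}. Li-Yorke chaos in congestion games was established in \cite{PPP,CFMP,FTRL}. The works closest to ours are \cite{source} and \cite{PNAS}. The latter proves chaos for heterogeneous populations without memory loss. There all types react to the same cumulative cost difference, so one real variable still drives the system. The recent paper \cite{natural} studies natural invariant measures of the homogeneous model without memory loss, and finds in it the range of behaviors known for interval maps. A smooth interval map has at most one unstable direction and cannot have a uniformly hyperbolic strange attractor. Heterogeneous memory removes both restrictions without enlarging the game.

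{\bf Universality.} Smale \cite{Smale} showed that competing species can have arbitrary dynamics. Andrade, Frongillo and Piliouras \cite{AFP} showed that replicator dynamics in matrix games can approximate any smooth flow. In their construction the game, including its size, depends on the flow. Here the game is fixed and only the population changes. In this respect our result is closer to the Sonnenschein--Mantel--Debreu theorem \cite{Debreu}, in which aggregation erases the structure of individual behavior. Heterogeneous forecasting rules at high intensity of choice are a classical source of chaos in markets \cite{BH}. The idea that one generic system may approximate all others at small scales goes back to Bonatti and D\'iaz \cite{BD}; see also Turaev \cite{Turaev}.

{\bf Methods.} Realizing prescribed dynamics on an invariant manifold is a strategy developed for parabolic equations by Pol\'a\v{c}ik \cite{Pol}. Our clock is a contracted rotation, a well understood map \cite{BC}. The use of registers in Lemma~\ref{compute} follows an idea from the theory of deep narrow neural networks \cite{KL}. Lemma~\ref{disc} is the standard graph transform \cite{HPS}.

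\section{Model}

\subsection{Linear congestion games}
A continuum of agents of total mass $N$ chooses between two resources. If the fraction $x$ uses the first one, the costs are $(1-b)Nx$ and $bN(1-x)$, where $b\in(0,1)$. Their difference is $N(x-b)$, so $b$ is the equilibrium split.

\subsection{EWA with heterogeneous memory}
Fix $\ell\in(0,1)$, the largest retention allowed. A \emph{population} is a Borel probability measure $\mu$ on $[0,\ell]$. The set $\Pop$ of populations carries the weak topology, in which it is compact and metrizable. We write $|\mu-\mu'|=\sup_A|\mu(A)-\mu'(A)|$.

Let $x_t(\lambda)$ be the probability with which agents of retention $\lambda$ use the first resource at time $t$. The \emph{flow} is $X_t=\int x_t\,d\mu$. Each type applies the rule of \cite{source}, with a common intensity of choice $a>0$ that absorbs $N$:
\[
x_{t+1}(\lambda)=\frac{x_t(\lambda)^\lambda}{x_t(\lambda)^\lambda+(1-x_t(\lambda))^\lambda\,e^{a(X_t-b)}}.
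\]
Put $L(v)=1/(1+e^v)$ and $x_t(\lambda)=L(ay_t(\lambda))$. Then $y_{t+1}=F_{a,\mu}(y_t)$, where
\begin{equation}\label{F}
F_{a,\mu}(y)=\lambda y+X_{a,\mu}(y)-b,\qquad X_{a,\mu}(y)=\int L(ay)\,d\mu .
\end{equation}
Thus $y_t(\lambda)$ is the discounted cost difference remembered by type $\lambda$. In the proofs we also use $a=\infty$, with $X_{\infty,\mu}(y)=\mu\{y<0\}$. A \emph{common initial strategy} $x_0\in(0,1)$ corresponds to the constant state $y_0=\frac1a\log\frac{1-x_0}{x_0}$.

Fix $\rho\in(\ell,1)$. The state space is the Banach space $E$ of real power series $y=\sum_{j\ge0}c_j\lambda^j$ with $\|y\|=\sum|c_j|\rho^j<\infty$. It contains the constants and every state generated by an infinite history of flows. We have $\|\lambda y\|=\rho\|y\|$, and on $[0,\ell]$ we have $|y|\le\|y\|$ and $|y^{(j)}|\le \mathrm{const}_j\|y\|$. For a periodic real sequence $(u_t)$, the recursion $p_{t+1}=\lambda p_t+u_t$ has a unique periodic solution in $E$, namely $p_t=\sum_{j\ge0}u_{t-1-j}\lambda^j$.

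For $a<\infty$ the map $F_{a,\mu}$ is smooth. The derivatives of $X_{a,\mu}$ are integrals of the functions $a^jL^{(j)}(ay)h_1\cdots h_j$, which are uniformly bounded and uniformly Lipschitz on $[0,\ell]$ when $y,h_1,\dots,h_j$ are bounded in $E$. Hence, for every $k$,
\begin{equation}\label{cont}
F_{a,\mu}\text{ depends continuously on }(a,b,\mu)\text{ in the $C^k$ norm on bounded sets.}
\end{equation}

\subsection{Realization of dynamics}
Let $B$ be the closed unit ball of $\R^d$. A \emph{target} is a $C^\infty$ diffeomorphism $g$ of $\R^d$, equal to the identity outside a compact set, with $g(B)\subset\inte B$. By the disc theorem \cite[Theorem 8.3.1]{Hirsch}, every smooth orientation-preserving embedding $B\to\inte B$ extends to a target.

\begin{definition}
Let $k\ge1$ and $\eps>0$. The map $F=F_{a,\mu}$ \emph{realizes $g$ with accuracy $(k,\eps)$} if there are $T\ge1$ and $C^k$ embeddings $\Psi\colon B\to E$ and $\tilde g\colon B\to\inte B$ such that:
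\begin{itemize}
\item[(R1)] $F^T\circ\Psi=\Psi\circ\tilde g$ and $\|\tilde g-g\|_{C^k(B)}<\eps$;
\item[(R2)] every state in some neighborhood of $\Psi(B)$ is captured by $\Psi(B)$;
\item[(R3)] distinct points of $\Psi(B)$ generate distinct sequences of flows.
\end{itemize}
Here $y$ is \emph{captured} by $\Psi(U)$ if $\|F^{t+s}(y)-F^t(\Psi(\xi))\|\to0$ as $t\to\infty$, for some $s\ge0$ and $\xi\in U$. The realization is \emph{robust} if all parameters in a neighborhood of $(a,b,\mu)$ also realize $g$ with accuracy $(k,\eps)$.
\end{definition}

Condition (R3) guarantees that the dynamics on the disc is visible in the aggregate flow. It cannot hide in types that are absent from the population.

\section{Results}

\subsection{Universality and the threshold}

\begin{theorem}\label{dense}
Let $b\ne1/2$ and $\ell>\lambda_b$. Fix a target $g$, $k\ge1$ and $\eps>0$. There is a dense set of $\mu\in\Pop$ such that, for all sufficiently large $a$, the map $F_{a,\mu}$ robustly realizes $g$ with accuracy $(k,\eps)$.
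\end{theorem}

\begin{corollary}\label{generic}
Let $b\ne1/2$ and $\ell>\lambda_b$. Every $\mu$ in a dense $G_\delta$ subset of $\Pop$ has the following property. For every target $g$ in every dimension, and all $k$ and $\eps$, there are arbitrarily large $a$ for which $F_{a,\mu}$ realizes $g$ with accuracy $(k,\eps)$.
\end{corollary}

A \emph{trap} of a target $g$ is an open set $U\subset\inte B$ that contains a fixed point of $g$ and satisfies $g(\overline U)\subset U$. By Brouwer's theorem, $\inte B$ is a trap.

\begin{theorem}\label{threshold}
Let $\mu_0\in\Pop$ satisfy $\supp\mu_0\subset[0,\lambda_b)$, and let $\eps>0$.
\begin{enumerate}
\item For all sufficiently large $a$, the map $F_{a,\mu_0}$ has an attracting orbit of period $2$. It attracts all common initial strategies outside a set of Lebesgue measure less than $\eps$.
\item Let $b\ne1/2$ and $\ell>\lambda_b$. Fix a target $g$, a trap $U$ and $k\ge1$. There is a population $\mu=(1-\eps')\mu_0+\eps'\nu$, with $0<\eps'<\eps$ and $\nu\in\Pop$ supported within $\eps$ of $\lambda_b$, such that for all sufficiently large $a$ the map $F_{a,\mu}$ robustly realizes $g$ with accuracy $(k,\eps)$. Moreover, all common initial strategies outside a set of Lebesgue measure less than $\eps$ are captured by $\Psi(U)$.
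\end{enumerate}
\end{theorem}

\begin{corollary}\label{strange}
Let $b\ne1/2$ and $\sigma\in(0,1]$ satisfy \eqref{range}, let $\ell>\lambda_b$, and fix an integer $u\ge1$ and $\eps>0$. In the homogeneous population with discount factor $\sigma$, one can change the discount factors of a fraction less than $\eps$ of the agents so that the following holds for all sufficiently large $a$.

An iterate of \eqref{F} has an attracting disc containing a topologically mixing, uniformly hyperbolic attractor with $u$ unstable directions. The orbit of this attractor attracts all common initial strategies outside a set of measure less than $\eps$. For each such $a$, the attractor persists under small changes of $a$, $b$ and the population.
\end{corollary}

Since the last statement refers to the weak topology, at each large $a$ such attractors also occur for populations with finitely many types, and for populations with a smooth positive density.

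Exchanging the resources replaces $(y,b)$ by $(-y,1-b)$. From now on we therefore assume $b\le1/2$, so that $\lambda_b=b/(1-b)$.

\subsection{Cycles with an indifferent type}

\begin{definition}
A \emph{strict cycle} of $\mu$ is a periodic orbit $(\by_t)$ of $F_{\infty,\mu}$ such that no $\by_t$ vanishes on $\supp\mu$. We write $\bx_t=\mu\{\by_t<0\}$. Its \emph{basin} consists of the states whose $F_{\infty,\mu}$-orbits never vanish on $\supp\mu$ and are asymptotic to a time shift of $(\by_t)$.

If the period is $P$, a \emph{free root at time $t$} is a point $r\in(0,\ell)$ with $\by_t(r)=0$, $\by_t'(r)\ne0$, and $\by_s(r)\ne0$ for all $s\not\equiv t \pmod P$.
\end{definition}

A free root is a type, absent from the population, that would be indifferent exactly once per period. Free roots at different times modulo $P$ are distinct.

\begin{lemma}\label{seed}
If $b<1/2$ and $\ell>\lambda_b$, then populations having a strict cycle with a free root are dense in $\Pop$.
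\end{lemma}

\begin{proof}
It suffices to approximate $\mu_0$ with $\supp\mu_0\subset[0,\ell)$. The function $s\mapsto b+b/s$ is decreasing and equals $1$ at $\lambda_b$. Let
\[
\kappa=\inf\{s\ge\lambda_b:\ \mu_0[0,s]\ge b+b/s\}.
\]
Then $\lambda_b\le\kappa<\ell$ and $\mu_0[0,\kappa)\le b+b/\kappa\le\mu_0[0,\kappa]$. So we can move the mass of an arbitrarily short open interval around $\kappa$ to its two endpoints in such a way that the new population $\mu$ satisfies $\mu[0,\kappa)=b+b/\kappa$. Put
\begin{equation}\label{twocycle}
\by_0=\frac{b(\lambda/\kappa-1)}{1-\lambda^2},\qquad \by_1=\frac{b(1/\kappa-\lambda)}{1-\lambda^2}.
\end{equation}
The flows at these states are $b+b/\kappa$ and $0$. Since $\lambda\by_0+b/\kappa=\by_1$ and $\lambda\by_1-b=\by_0$, they form a strict cycle, and $\kappa$ is a free root.
\end{proof}

\begin{lemma}\label{stable}
Let $K$ be a compact subset of the basin of a strict cycle of $\mu$.
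\begin{enumerate}
\item The whole sequence of flows under $F_{\infty,\mu}$ is a locally constant function of $y\in K$, and convergence to the cycle is uniform on $K$.
\item Given $\eta>0$, if $|\mu'-\mu|$, $1/a$ and $\|y'-y\|$ are small enough, uniformly in $y\in K$, then $\|F_{a,\mu'}^t(y')-F_{\infty,\mu}^t(y)\|<\eta$ for all $t\ge0$. The value $a=\infty$ is allowed.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in K$ there is $c(y)>0$ such that $|F^t_{\infty,\mu}(y)|\ge c(y)$ on $\supp\mu$ for all $t$. By induction, states within $c(y)/2$ of $y$ generate the same flows as $y$, and their orbits approach that of $y$ at rate $\rho^t$. Compactness gives (1) and a common lower bound $c$.

For (2) we may assume $\eta<c/2$. If the two orbits are within $\eta$ at time $t$, their flows differ by at most $|\mu'-\mu|+e^{-ac/2}$. Once this is less than $(1-\rho)\eta$, they are within $\eta$ at time $t+1$.
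\end{proof}

\subsection{Clocks}

One additional type can multiply the period by any integer and split every free root accordingly. We identify real numbers with constant states.

\begin{lemma}\label{clock}
Let $\mu$ have a strict cycle of period $P$ with free roots $r_1,\dots,r_n$ at times $t_1,\dots,t_n$. Let $K\subset\R$ be a compact subset of its basin, and let $m\ge2$. For every small $\gamma>0$ there is $\theta$ such that $\mu'=(1-\gamma)\mu+\gamma\delta_\theta$ has a strict cycle of period $mP$ with free roots $r_{ij}$ at the times $t_i+jP$, $0\le j<m$. Its basin contains all but countably many points of $K$. As $\gamma\to0$, we have $r_{ij}\to r_i$ and $\theta\to r_1$.
\end{lemma}

\begin{proof}
Shift time so that $t_1=0$, and put $\chi_t=\one\{\by_t(r_1)<0\}$. Let $p_t$ and $q_t$ be the periodic solutions of
\[
p_{t+1}=\lambda p_t+\chi_t-\bx_t,\qquad q_{t+1}=\lambda q_t+\one\{mP\mid t\}.
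\]
Then $p_t$ is $P$-periodic, and $q_t=\lambda^{t-1}/(1-\lambda^{mP})$ for $1\le t\le mP$. Set $\tilde y_t=\by_t+\gamma(p_t+q_t)$. For small $\gamma$, the function $\tilde y_{t_i+jP}$ has a unique root $r_{ij}$ near $r_i$, and it is simple. If $t\not\equiv t_i\pmod P$, then $\tilde y_t$ does not vanish near $r_i$. Since $q_1>q_2>\dots>q_{mP}$ on $(0,\ell]$, no two of the $m$ functions $\tilde y_{t_i+jP}$ have a common root there.

Choose $\theta$ strictly between the roots of $\tilde y_{(m-1)P}$ and $\tilde y_{mP}$ near $r_1$. Near $r_1$ these functions are monotone in the same direction, and the first is larger. Hence
\begin{equation}\label{theta}
\tilde y_P(\theta)>\dots>\tilde y_{(m-1)P}(\theta)>0>\tilde y_{mP}(\theta).
\end{equation}
Thus $\tilde y_t(\theta)\neq 0$ and $\one\{\tilde y_t(\theta)<0\}=\chi_t+\one\{mP\mid t\}$ for all $t$. On $\supp\mu$ the function $\tilde y_t$ has the sign of $\by_t$. It follows that $(\tilde y_t)$ is a strict cycle of $\mu'$ and that the $r_{ij}$ are free roots.

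Now let $(y_t)$ be the $F_{\infty,\mu'}$-orbit of $c\in K$. By Lemma~\ref{stable}, for small $\gamma$ it never vanishes on $\supp\mu$, and $y_t(\theta)-\theta^tc$ takes finitely many values for each $t$. So only countably many $c$ lead to a zero at $\theta$.

By the same lemma we may relabel time so that $y_t$ is close to $\by_t$ for all large $t$. Then the old types choose as on the cycle, and type $\theta$ chooses $\chi_t$ whenever $P\nmid t$. Put
\[
s=\theta^P,\qquad v_j=\frac{(y_{jP}-\by_0-\gamma p_0)(\theta)}{\gamma\theta^{P-1}},\qquad \tau=-\frac{(\by_0+\gamma p_0)(\theta)}{\gamma\theta^{P-1}}.
\]
For large $j$ we get $v_{j+1}=sv_j+\one\{v_j<\tau\}$, and \eqref{theta} gives $s^{m-1}<\tau(1-s^m)<s^{m-2}$. In particular $0<\tau<1/(1-s)$, so $v_j$ enters $[s\tau,\tau)$. For $v$ in this interval,
\[
s^{m-2}(1+sv)\ge s^{m-2}+s^m\tau>\tau,\qquad s^{m-1}(1+sv)<s^{m-1}+s^m\tau<\tau .
\]
So $v$ returns to $[s\tau,\tau)$ after exactly $m$ steps, staying above $\tau$ in between. The flows therefore eventually coincide with those of a time shift of $(\tilde y_t)$, and the orbit converges to it.
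\end{proof}

\subsection{Small groups near free roots}

A \emph{response} is a nonincreasing $C^\infty$ function $\phi\colon\R\to\R$ whose derivative has compact support. A small group near a free root can supply any response.

\begin{lemma}\label{groups}
Let $\mu$ have a strict cycle of period $T$. For some times $t$ modulo $T$, fix a free root $r_t$ at time $t$ and a response $\phi_t$. At all other times, terms involving $\phi_t$ are understood to be zero.

There are $T$-periodic $p_t\in E$, constants $M\ge0$ and $C,\eta_0>0$, and for small $\gamma>0$ populations $\mu_\gamma=(1-\gamma M)\mu+\gamma\nu_\gamma$, with $\nu_\gamma\ge0$ supported within $C\gamma$ of the chosen roots, with the following property. In the coordinates $\Phi_t(f)=\by_t+\gamma(p_t+f)$,
\[
\Phi_{t+1}^{-1}\circ F_{a,\mu_\gamma}\circ\Phi_t(f)=\lambda f+\phi_t(f(r_t))+\mathrm{err}_t(f),
\]
where $\mathrm{err}_t$ is real valued and, uniformly in $a\in[\gamma^{-2},\infty)$,
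\begin{enumerate}
\item $|\mathrm{err}_t(f)|\le C\gamma(1+\|f\|)$ whenever $\gamma\|f\|\le\eta_0$;
\item $\mathrm{err}_t\to0$ as $\gamma\to0$, in every $C^k$ norm on bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_t=\phi_t(-\infty)-\phi_t(+\infty)$ and $M=\sum_tM_t$, with sums over one period. Let $p_t$ be the periodic solution of
\begin{equation}\label{offset}
p_{t+1}=\lambda p_t-M\bx_t+\sum_{s\ne t}M_s\one\{\by_t(r_s)<0\}-\phi_t(+\infty).
\end{equation}
Put $\psi_t(\zeta)=-\phi_t'(\zeta-p_t(r_t))\ge0$. Group $t$ is the image of the measure $\psi_t(\zeta)\,d\zeta$, of mass $M_t$, under
\[
\zeta\mapsto\lambda_\gamma(\zeta)=r_t-\gamma\zeta/\by_t'(r_t).
\]
Let $\nu_\gamma$ be the sum of the groups.

Take $y=\by_t+\gamma h$ with $h=p_t+f$ and $\gamma\|f\|\le\eta_0$. If $\eta_0$ and $\gamma$ are small, then on $\supp\mu$ and on every group $s\ne t$ the function $y$ has the sign of $\by_t$, and $|y|\ge c$ for a fixed $c>0$. These agents contribute
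\[
(1-\gamma M)\bx_t+\gamma\sum_{s\ne t}M_s\one\{\by_t(r_s)<0\}
\]
to the flow, up to an error whose $j$-th derivative in $f$ is $O(a^je^{-ca})$. For $a\ge\gamma^{-2}$ this is $O(\gamma)$ even after division by $\gamma$.

Group $t$ contributes $\gamma I$, where
\[
I=\int L\big(a\gamma\,\Theta(\zeta,h)\big)\psi_t(\zeta)\,d\zeta,\qquad
\Theta(\zeta,h)=\gamma^{-1}\by_t(\lambda_\gamma(\zeta))+h(\lambda_\gamma(\zeta)).
\]
In view of \eqref{offset}, it remains to compare $I$ with
\[
I_0=\int_{\zeta>h(r_t)}\psi_t(\zeta)\,d\zeta=\phi_t(f(r_t))-\phi_t(+\infty).
\]
For bounded $\zeta$ we have $\Theta=h(r_t)-\zeta+O(\gamma(1+\|h\|))$. Also
\begin{equation}\label{L1}
\int_\R|L(a\gamma v)-\one\{v<0\}|\,dv=\frac{2\log2}{a\gamma}\le2\gamma .
\end{equation}
Since $L$ is monotone and $\psi_t$ is bounded, (1) follows.

For bounded $(\zeta,h)$, the function $\Theta$ converges to $h(r_t)-\zeta$ with all derivatives. We may therefore substitute $v=\Theta$ and write $I=\int L(a\gamma v)\,\omega_\gamma(v,h)\,dv$. Here $\omega_\gamma$ is supported in a fixed bounded range of $v$ and converges with all derivatives to $\psi_t(h(r_t)-v)$. Derivatives in $h$ now fall only on $\omega_\gamma$, so \eqref{L1} gives (2).
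\end{proof}

\subsection{Computing with negative feedback}

Fix distinct $r_1,\dots,r_n\in(0,\ell)$ and distinct $t_1,\dots,t_n\in\{0,\dots,P-1\}$. A \emph{program} with $m$ rounds is a family of responses $\phi_{ij}$, $1\le i\le n$, $0\le j<m$. It acts on $E$ through the $mP$ steps
\[
f_{t+1}=\lambda f_t+u_t,\qquad u_t=\begin{cases}\phi_{ij}(f_t(r_i))&\text{if }t=t_i+jP,\\ 0&\text{otherwise.}\end{cases}
\]
The \emph{registers} $z(f)=(f(r_1),\dots,f(r_n))$ evolve autonomously, so a program induces a self-map of $\R^n$. Call a map $\R^n\to\R^n$ \emph{computable} if on every compact set it coincides with the map induced by some program. Programs can be concatenated, so computable maps are closed under composition.

A map is \emph{elementary} if it has the form $z\mapsto z+w(z_i)$ for some $i$ and some $C^\infty$ function $w\colon\R\to\R^n$. No monotonicity is required of $w$. Put $\Delta=\diag(r_l^{(n+1)P})_{l\le n}$.

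\begin{lemma}\label{block}
If $e$ is elementary, then $\Delta\circ e$ is computable.
\end{lemma}

\begin{proof}
Let $e(z)=z+w(z_i)$, and let the initial value $s=z_i$ range over a compact interval. We use $n+1$ rounds and read only register $i$. Suppose that the input in round $j$ is $r_i^{\,t_i+jP+1}v_j(s)$, $0\le j\le n$. The numbers $\omega_l=(r_i/r_l)^P$ are positive and distinct, and $\omega_i=1$. The final value of register $l$ is
\[
r_l^{(n+1)P}\Big(z_l+(r_i/r_l)^{t_i+1}\sum_{j=0}^nv_j(s)\,\omega_l^j\Big).
\]
So we need
\begin{equation}\label{interp}
\sum_{j=0}^nv_j(s)\,\omega_l^j=(r_l/r_i)^{t_i+1}w_l(s),\qquad l=1,\dots,n.
\end{equation}
The value read in round $j$ is $r_i^{\,t_i+jP}S_j(s)$, where $S_j=s+v_0+\dots+v_{j-1}$. So we also need $v_j$ to be a decreasing function of $S_j$.

Lagrange interpolation gives a smooth solution $(v_j^0)$ of \eqref{interp}. Write
\[
\prod_{l=1}^n\Big(1-\frac{\omega}{\omega_l}\Big)=\sum_{j=0}^n(-1)^jc_j\omega^j,\qquad
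\prod_{l\ne i}\Big(1-\frac{\omega}{\omega_l}\Big)=\sum_{j=0}^{n-1}(-1)^j\hat c_j\omega^j .
\]
All $c_j$ and $\hat c_j$ are positive. The second polynomial is the first divided by $1-\omega$, so its coefficients are the partial sums of those of the first. For $G>0$ put
\[
v_j(s)=v_j^0(s)-G(-1)^jc_j\,s .
\]
This still solves \eqref{interp}, because the first polynomial vanishes at every $\omega_l$. Moreover $S_0=s$, and
\[
S_j(s)=s+v_0^0(s)+\dots+v^0_{j-1}(s)+G(-1)^j\hat c_{j-1}\,s,\qquad 1\le j\le n.
\]
For large $G$, on the whole interval $S_j'$ has sign $(-1)^j$ and $v_j'$ has the opposite sign. Hence $v_j\circ S_j^{-1}$ is smooth with negative derivative on a compact interval. Rescale it by the positive factors above and extend it to a response $\phi_{ij}$. By induction on $j$, this program produces the required inputs.
\end{proof}

\begin{lemma}\label{compute}
The identity is computable. If $n=2d+2$ and $\pi\colon\R^{d+1}\to\R^d$ is polynomial, then $z\mapsto(\pi(z_1,\dots,z_{d+1}),0,\dots,0)$ is computable.
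\end{lemma}

\begin{proof}
Conjugation by $\Delta$ preserves the class of elementary maps. So by Lemma~\ref{block}, $\Delta^J e_J\cdots e_1$ is computable for any elementary $e_1,\dots,e_J$. Every diagonal matrix is a product of $n$ elementary maps. Appending $n$ factors with product $\Delta^{-(J+n)}$, we see that $e_J\cdots e_1$ itself is computable. This covers the identity.

An elementary map can erase a coordinate, or add functions of one coordinate to the others. Write $z=(x,x',x'')\in\R^{d+1}\times\R^d\times\R$. By polarization, $\pi(x)$ is a finite sum of terms $v\langle\alpha,x\rangle^q$ with $v\in\R^d$, $\alpha\in\R^{d+1}$ and integers $q\ge0$. Erase $x'$ and $x''$. For each term, accumulate $\langle\alpha,x\rangle$ in $x''$, add $v\,(x'')^q$ to $x'$, and erase $x''$. Finally erase $x$, copy $x'$ into the first $d$ coordinates, and erase $x'$.
\end{proof}

\subsection{Attracting discs}

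\begin{lemma}\label{disc}
Let $g$ be a target, and let $B'$ be a closed ball with $B\subset\inte B'$ and $g(B')\subset\inte B$. Let $B_W$ be the closed ball of radius $w_0\in(0,1]$ about $0$ in a Banach space $W$. Suppose that $H\colon B'\times B_W\to\R^d\times W$ is $\delta$-close in $C^{k+1}$ to $(\xi,w)\mapsto(g(\xi),0)$, with $\delta$ small. Then there are a $C^k$ map $h\colon B\to W$ and a $C^k$ embedding $\tilde g\colon B\to\inte B$ with
\[
H(\xi,h(\xi))=(\tilde g(\xi),h(\tilde g(\xi))),\quad \|h\|_{C^k}+\|\tilde g-g\|_{C^k}=O(\delta),\quad \Lip\tilde g^{-1}=O(1).
\]
Every orbit of $H$ has a tail asymptotic to an orbit in the graph of $h$.
\end{lemma}

\begin{proof}
Multiply $H-(g,0)$ by a cutoff in $\xi$ that equals $1$ on $B$ and is supported in $\inte B'$. This gives a map $(H_1,H_2)$ on $\R^d\times B_W$. Let $\mathcal H$ consist of the $C^k$ maps $h\colon\R^d\to W$ whose derivatives of orders $0,\dots,k$ are bounded by $w_0$ and whose $k$-th derivative is $w_0$-Lipschitz. By the interpolation inequalities for derivatives, $\mathcal H$ is complete in the uniform metric.

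For $h\in\mathcal H$ the map $g_h=H_1(\cdot,h(\cdot))$ is $O(\delta)$-close to $g$ in $C^{k,1}$. It is therefore a diffeomorphism of $\R^d$, with uniform bounds on the derivatives of its inverse. Thus $h^+=H_2(\cdot,h(\cdot))\circ g_h^{-1}$ is $O(\delta)$ in $C^{k,1}$ and belongs to $\mathcal H$. If $(\xi,w)$ is mapped to $(\xi',w')$, comparison with the image of $(\xi,h(\xi))$ gives
\[
\|w'-h^+(\xi')\|\le C\delta\,\|w-h(\xi)\| .
\]
So $h\mapsto h^+$ is a contraction. Let $h$ be its fixed point and $\tilde g=g_h$.

After one step, an orbit $(\xi_j,w_j)$ of $H$ has $\xi_j$ in a compact subset of $\inte B$, where the cutoff has no effect. Hence $\|w_j-h(\xi_j)\|$ and $|\xi_{j+1}-\tilde g(\xi_j)|$ decay at least at rate $(C\delta)^j$. If $C\delta\Lip\tilde g^{-1}<1$, the limits $\xi_j'=\lim_{i\to\infty}\tilde g^{-i}(\xi_{j+i})$ exist, form an orbit of $\tilde g$, and satisfy $|\xi_j'-\xi_j|\to0$. For large $j$ they lie in $B$.
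\end{proof}

\subsection{One free root is enough}

\begin{proposition}\label{main}
Let $\mu$ have a strict cycle with a free root $\kappa$, and let $K\subset\R$ be a compact, possibly empty, subset of its basin. Fix a target $g$, a trap $U$, $k\ge1$ and $\eps>0$. There exist
\begin{itemize}
\item $\mu'=(1-\eps')\mu+\eps'\nu$, with $0<\eps'<\eps$ and $\nu\in\Pop$ supported within $\eps$ of $\kappa$,
\item a compact $K'\subset K$ with $\mathrm{Leb}(K\setminus K')<\eps$, and a neighborhood $V$ of $K'$ in $E$,
\end{itemize}
such that for all sufficiently large $a$ the map $F_{a,\mu'}$ robustly realizes $g$ with accuracy $(k,\eps)$, and every state in $V$ is captured by $\Psi(U)$.
\end{proposition}

\begin{proof}
We add a first clock to create registers, a second clock to schedule a program, and groups that execute it. Each addition can be made arbitrarily small and close to $\kappa$, so $\mu'$ has the required form.

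\smallskip
\emph{Step 1: registers.} Let $n=2d+2$. Lemma~\ref{clock} with $m=n+1$ gives a population $\mu_1$ with a strict cycle, of some period $P$, having $n+1$ free roots at distinct times. Call the largest root $r_0$ and the others $r_1,\dots,r_n$, and let $t_0,\dots,t_n\in\{0,\dots,P-1\}$ be their times. The roots $r_1,\dots,r_n$ define the registers. The root $r_0$ will serve to initialize them. Choose a compact $K_1\subset K$ in the new basin with $\mathrm{Leb}(K\setminus K_1)<\eps/3$.

Take $B'\subset[-2,2]^d$ as in Lemma~\ref{disc}. Fix a \emph{holding program} that induces the identity on $[-2,2]^n$. If it has $T_0$ steps, it acts by $f\mapsto\lambda^{T_0}f+Q(z(f))$ for a smooth $Q\colon\R^n\to E$. Let $(1-\rho)C_0$ bound the absolute values of its responses, and put
\[
C_1=C_0+1,\qquad \Gamma(\xi)=\frac{Q(\xi,0)}{1-\lambda^{T_0}}\in E .
\]
For $\xi\in B'$ we have $\|\Gamma(\xi)\|\le C_0$ and $z(\Gamma(\xi))=(\xi,0)$.

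\smallskip
\emph{Step 2: the program.} Let $\phi_*$ be a response that vanishes on $[-2C_1,2C_1]$ and has absolute value $1$ outside $(-3C_1,3C_1)$. In the first round the only input is $v=\phi_*(f_{t_0}(r_0))$, at time $t_0$. We call $v$ the \emph{flag}.

Let $\hat z(f)$ denote the first $d+1$ registers. The first round changes them to $A\hat z(f)+v\mathbf e$, where $A=\diag(r_l^P)$ and $\mathbf e=(r_l^{P-1-t_0})$, $1\le l\le d+1$. The linear map $\mathcal L(\xi,v)=A(\xi,0)+v\mathbf e$ of $\R^{d+1}$ is invertible. Define bounded linear maps $\Xi\colon E\to\R^d$ and $\Upsilon\colon E\to\R$ by
\[
(\Xi f,\Upsilon f)=\mathcal L^{-1}A\hat z(f).
\]
After the first round these registers hold $\mathcal L(\Xi f,\Upsilon f+v)$. For $\xi\in B'$ we have $\Xi\Gamma(\xi)=\xi$ and $\Upsilon\Gamma(\xi)=0$. Put $W=\ker\Xi$, and fix $w_0\in(0,1]$ with $w_0\|\Upsilon\|\le1/4$.

Let $\xi_*\in U$ be a fixed point of $g$. Take a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ on $B'\times[-\frac14,\frac14]$ and is supported in $g^{-1}(\inte B)\times(-\frac12,\frac12)$. Put
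\[
\hat g(\xi,v)=\xi_*+\chi(\xi,v)\,(g(\xi)-\xi_*).
\]
Its values lie in a compact subset of $\inte B$, and it equals $\xi_*$ whenever $|v|\ge1/2$ or $\xi=\xi_*$.

Now fix a small $\delta\in(0,1/4)$. How small it must be, and the constants in $O(\delta)$ below, depend only on the objects already chosen.

Let $\pi$ be a polynomial close to $\hat g\circ\mathcal L^{-1}$ in $C^{k+1}$ on $[-C_1-1,C_1+1]^{d+1}$. After the first round, run a program that induces $z\mapsto(\pi(z_1,\dots,z_{d+1}),0)$ on $[-C_1-1,C_1+1]^n$, as provided by Lemma~\ref{compute}. Then run the holding program $J$ times. Let $T$ be the total number of steps.

Write $\mathcal R(f,v)$ for the final state when the flag is set to the value $v$. For $\|f\|\le C_1$ and $|v|\le1$,
\[
\mathcal R(f,v)=\lambda^{JT_0}f^\sharp+(1-\lambda^{JT_0})\,\Gamma\big(\pi(\mathcal L(\Xi f,\Upsilon f+v))\big).
\]
Here $f^\sharp$, the state before the holding phase, is independent of $J$ and has bounded derivatives in $(f,v)$. Choosing first $\pi$ and then $J$, we obtain on this domain
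\begin{equation}\label{limit}
\big\|\mathcal R(f,v)-\Gamma(\hat g(\Xi f,\Upsilon f+v))\big\|_{C^{k+1}}<\delta .
\end{equation}
Let $\phi_t$ be the response used at step $t$, including $\phi_*$, extended $T$-periodically. The last $JT_0$ steps belong to the holding program, so for large $J$ we also have
\begin{equation}\label{bound}
\rho^T<\delta,\qquad \sum_{t<0}\rho^{-1-t}\sup|\phi_t|\le C_0+\tfrac12 .
\end{equation}

\smallskip
\emph{Step 3: the population.} Apply Lemma~\ref{clock} to $\mu_1$ and $K_1$ with $m=T/P$. We get a population $\mu_2$ with a strict cycle $(\by_t)$ of period $T$ and free roots $r_{ij}$. In round $j$ of the program, replace each reading at $r_i$ by a reading at $r_{ij}$, and keep the notation $\mathcal R$.

The map $f\mapsto\lambda f+\phi(f(r))$ depends continuously on $r$ in $C^{k+1}$ on bounded sets. So if the second clock is small enough, \eqref{limit} remains true. We may also assume that $r_*=r_{00}$, where the flag is now read, exceeds every other root that is read. Choose a compact $K_2\subset K_1$ in the basin of $(\by_t)$ with $\mathrm{Leb}(K_1\setminus K_2)<\eps/3$.

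Each response now has its own free root. Let $\mu'=\mu_\gamma$ and $\Phi_t$ be given by Lemma~\ref{groups} applied to $\mu_2$, with $\gamma$ small. Let $a\ge\gamma^{-2}$ and $F=F_{a,\mu'}$.

\smallskip
\emph{Step 4: the disc.} Use coordinates $f=\Gamma(\xi)+w$ with $\xi=\Xi f\in B'$, $w\in W$ and $\|w\|\le w_0$. There $\|f\|\le C_1$, so the flag of the program vanishes. Also $|\Upsilon f|\le1/4$. By \eqref{limit} and Lemma~\ref{groups}(2), for small $\gamma$ the map $\Phi_0^{-1}\circ F^T\circ\Phi_0$ is $2\delta$-close in $C^{k+1}$ to $f\mapsto\Gamma(g(\xi))$. In coordinates it is $O(\delta)$-close to $(g(\xi),0)$. Lemma~\ref{disc} gives (R1) and (R2) with $\Psi=\Phi_0\circ(\Gamma+h)$.

If $\Psi(\xi)$ and $\Psi(\xi')$ generate the same flows, their difference is multiplied by $\lambda$ at each step. Then $|\tilde g^j(\xi)-\tilde g^j(\xi')|=O(\rho^{jT})$. Since $\rho^T\Lip\tilde g^{-1}<1$, this forces $\xi=\xi'$, which is (R3). By \eqref{cont}, the same argument, with the same $\Phi_0$, applies to all parameters near $(a,b,\mu')$. So the realization is robust.

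\smallskip
\emph{Step 5: approaching the cycle.} Fix $\eta>0$, small in terms of the program and the constants of Lemma~\ref{groups}, which do not depend on $\gamma$. By Lemma~\ref{stable}(1) there is a locally constant time $\tau(c)$, $c\in K_2$, such that $h_c=F_{\infty,\mu_2}^{\tau(c)}(c)-\by_0$ has norm less than $\eta/2$. Locally $h_c(r_*)=r_*^{\tau(c)}c+\mathrm{const}$, so this function has finitely many zeros in $K_2$. Remove an open neighborhood of them of measure less than $\eps/3$. On the remaining set $K'$ we have $|h_c(r_*)|\ge2\eta'$ for some $\eta'>0$.

By Lemma~\ref{stable}(2) there is a neighborhood $V$ of $K'$ such that, for small $\gamma$, every $F$-orbit starting in $V$ reaches a state $\Phi_0(f_0)$ with
\begin{equation}\label{entry}
\gamma\|f_0\|\le\eta,\qquad \gamma|f_0(r_*)|\ge\eta' .
\end{equation}
It remains to show that such states are captured by $\Psi(U)$.

\smallskip
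\emph{Step 6: initialization.} The type $r_*$ is the last one to forget $f_0$. We show that while it still remembers, the flag resets the registers to $\xi_*$.

Write $F^t(\Phi_0(f_0))=\Phi_t(f_t)$ and $f_t=\lambda^tf_0+e_t$, so that $e_t$ is the discounted sum of the inputs and errors since time $0$. The responses are bounded. So Lemma~\ref{groups}(1) and induction show that, for small $\gamma$, the $e_t$ are bounded independently of $\gamma$, that $\gamma\|f_t\|\le2\eta$, and that all errors are at most $3C\eta$. By \eqref{bound}, for small $\eta$,
\[
\|e_{jT}\|\le C_1\quad\text{and}\quad\|e_{jT+t_0}\|\le C_1\qquad(j\ge0).
\]

The flag in the $j$-th run of the program is
\[
v_j=\phi_*\big(\alpha_j+e_{jT+t_0}(r_*)\big),\qquad \alpha_j=r_*^{\,jT+t_0}f_0(r_*).
\]
Let $j_1$ be the last $j$ with $|\alpha_j|\ge4C_1$. By \eqref{entry}, $j_1\to\infty$ as $\gamma\to0$, uniformly in $f_0$. We have $|v_{j_1}|=1$. Since $r_*^T<1/4$, we have $v_j=0$ for $j\ge j_1+2$.

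Let $r<r_*$ be any other root that is read. For $t\ge(j_1-1)T$, \eqref{entry} and $|\alpha_{j_1+1}|<4C_1$ give
\[
|f_t(r)-e_t(r)|\le r^t\|f_0\|\le\Big(\frac r{r_*}\Big)^t\,\frac{\eta}{\eta'}\,4C_1r_*^{-3T},
\]
which tends to $0$ uniformly as $\gamma\to0$. The responses are Lipschitz. Hence, if first $\eta$ and then $\gamma$ are small, $\|e_{(j+1)T}-\mathcal R(e_{jT},v_j)\|<\delta$ for all $j\ge j_1-1$. With $\xi_j=\Xi e_{jT}$, \eqref{limit} yields
\[
\big\|e_{(j+1)T}-\Gamma\big(\hat g(\xi_j,\Upsilon e_{jT}+v_j)\big)\big\|<2\delta,\qquad j\ge j_1-1 .
\]

Consequently, for $j\ge j_1$ both $\Upsilon e_{jT}$ and $e_{jT}-\Gamma(\xi_j)$ are $O(\delta)$. Since $|v_{j_1}|=1$, we get $\xi_{j_1+1}=\xi_*+O(\delta)$. Since $\hat g(\xi_*,\cdot)\equiv\xi_*$, we get $\xi_{j_1+2}=\xi_*+O(\delta)$, whatever the value of $v_{j_1+1}$. From then on $\xi_{j+1}=g(\xi_j)+O(\delta)$. As $g(\overline U)\subset U$, for small $\delta$ these points stay in a compact subset of $U$.

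Finally, $f_{jT}-e_{jT}\to0$. So $f_{jT}$ enters the coordinate domain of Step 4, and $\Xi f_{jT}$ eventually stays in a compact subset of $U$. By Lemma~\ref{disc} the state is captured by $\Psi(U)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{dense}]
Apply Proposition~\ref{main} to the populations of Lemma~\ref{seed}, with $K=\emptyset$, $U=\inte B$ and arbitrarily small $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{generic}]
For each $d$ and $k$, choose countably many targets whose restrictions to $B$ are $C^k$-dense among those of all targets. For such a target $g$ and an integer $j\ge1$, consider the set of $\mu$ for which $F_{a,\mu}$ robustly realizes $g$ with accuracy $(k,1/j)$ for some $a>j$. It is open by the definition of robustness and dense by Theorem~\ref{dense}. By Baire's theorem, the intersection of these countably many sets is as required.
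\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
With $\kappa=\lambda_b$, formula \eqref{twocycle} defines a strict cycle of $\mu_0$ with flows $1$ and $0$. On $\supp\mu_0$ we have $\lambda(1-b)<b$ and $\lambda b<1-b$. So $F_{\infty,\mu_0}$ maps states with $0<y\le1-b$ on $\supp\mu_0$ to states with $-b\le y<0$ there, and conversely. Hence every nonzero constant in $(-b,1-b)$ lies in the basin. Let $K$ be a compact set of such constants with measure greater than $1-\eps/2$. A common initial strategy $x_0\in b+K$ gives
\begin{equation}\label{first}
y_1=x_0-b+O(1/a)\quad\text{in }E,\text{ uniformly in }x_0 .
\end{equation}

(1) Take small closed balls of equal radius around $\by_0$ and $\by_1$. On them $X_{a,\mu_0}$ converges in $C^1$ to $1$ and $0$ respectively as $a\to\infty$. So for large $a$, $F_{a,\mu_0}$ maps each ball into the other as a contraction, and they contain an orbit of period 2 attracting both. By \eqref{first} and Lemma~\ref{stable}, every $x_0\in b+K$ leads into these balls.

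(2) Now $\lambda_b$ is a free root. Apply Proposition~\ref{main} with $\eps/2$. By \eqref{first}, for large $a$ every $x_0\in b+K'$ has $y_1\in V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{strange}]
We use two classical facts. First, there is a smooth embedding of a two-dimensional disc into its interior with a hyperbolic attractor having one unstable direction \cite{Plykin}. Second, if $g(\overline U)\subset U$ and $\bigcap_jg^j(U)$ is a hyperbolic attractor, then for every $\tilde g$ sufficiently $C^1$-close to $g$, the set $\bigcap_j\tilde g^j(U)$ is a hyperbolic attractor with the same unstable dimension and topologically conjugate dynamics \cite[Chapter 18]{KH}.

Passing to a power and to a component of the attractor, we may assume that Plykin's map preserves orientation and that its attractor is mixing and contains a fixed point. The product of $u$ copies maps a smooth convex body in $\R^{2u}$ into its interior. Identifying that body with $B$, we get a target with a mixing hyperbolic attractor having $u$ unstable directions. Let $U$ be a trapping neighborhood of it. Apply Theorem~\ref{threshold}(2) to $\mu_0=\delta_{1-\sigma}$, with an accuracy fine enough for the second fact.
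\end{proof}

\section{Conclusions}

In an asymmetric game with two resources, the boundary of the period-2 region found in \cite{source} also marks the memory length at which learning becomes capable of universal behavior. At large intensity of choice, a population that stays below it settles into alternation from most common initial strategies. Once memories beyond it are allowed, an arbitrarily small minority can impose any target dynamics, to any accuracy, on the fluctuations around that alternation. Knowing the costs exactly and the distribution of memory approximately therefore gives no bound, uniform in $a$, on the dimension of an attractor or on its number of unstable directions.

The results have limits. The constructed fluctuations are small and their return times $T$ are long, and we have not estimated either quantity. Genericity in Corollary~\ref{generic} is topological and says nothing about a particular distribution, such as the uniform one. Theorem~\ref{threshold}(1) concerns common initial strategies only. We do not know whether a population lying below $\lambda_b$ can have other attractors at large $a$, reached from states in which the types disagree. For $b=1/2$ this question concerns every population in $\Pop$. It would also be interesting to know whether every target can be realized with fluctuations whose amplitude is bounded below independently of the target.

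\end{document}
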